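# Near Instance-Optimal Online Clustering of Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of dueling bandits lets a recommender learn from the pairwise preferences of $u$ users who fall into $m$ unknown clusters. For $d$-dimensional linear rewards, the regret bound of Wang et al. (2025) is $\tilde O(d\sqrt{mT})$ plus a clustering cost that depends on a separation gap and an eigenvalue of the item distribution. We characterize the clustering cost on every instance, up to a factor $\min\{m,d\}$, logarithms and explicit additive terms. Let $\Phi$ be the optimal regret for one user over $T/u$ rounds when the cluster centers and the arm distribution are known. Every algorithm pays $\Omega(u\Phi)$. For a constant number of arms per round, our algorithm, which knows neither the centers nor the distribution, has regret
$$\tilde O\Big(\sqrt{d(d+m)T}+\min\{m,d\}\,u(1+\Phi)\Big).$$
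No separation or eigenvalue assumption is needed. Another tuning gives the optimal leading term $\sqrt{mdT}$, with clustering cost $du(1+\Phi)$. The algorithm is not computationally efficient.

## 1 Introduction

Contextual bandits model a recommender that must learn its users' tastes while serving them. With many users, online clustering of bandits speeds this up by finding groups of similar users and pooling their data (Gentile et al., 2014). Since people often find it easier to compare two items than to score one, Wang et al. (2025) extended this framework to preference feedback. Their main theorem bounds the regret of their COLDB algorithm by
$$\tilde O\Big(u\Big(\frac{d}{\kappa_\mu^2\tilde\lambda_x\gamma^2}+\frac1{\tilde\lambda_x^2}\Big)+\frac{d\sqrt{mT}}{\kappa_\mu}\Big).\tag{1}$$
Here $\gamma$ is the distance between clusters, $\tilde\lambda_x$ measures item diversity, and $\kappa_\mu$ bounds the slope of the link from below.

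The first term pays for recovering the whole partition at unit cost per comparison. This can be far more than is necessary. Clusters that rank items alike need not be separated, and an informative comparison between two nearly optimal items costs almost nothing. The true price depends on the centers and the arm distribution in a way that $\gamma$ and $\tilde\lambda_x$ do not capture.

We therefore compete with an oracle that knows the centers and the arm distribution, and lacks only the assignment of users to clusters. Our algorithm, *Clustering Of Dueling bandits via Anchors* (CODA, Sec. 3), explores a random set of anchor users thoroughly and turns their data into a short list of labels. It labels the remaining users cheaply and learns a policy for each label. Small trials decide how much exploration to buy.

Our analysis (Sec. 4) shows that, for a fixed number of clusters, CODA matches the oracle on every instance, up to logarithms and an additive $d\sqrt T+u$. The key fact is that users with the same label share a good policy, even when they belong to different clusters: the oracle could not afford to distinguish them, yet it serves them all well.

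## 2 Problem Setting

We write $[k]=\{1,\dots,k\}$, $s_+=\max\{s,0\}$ and $\|z\|_V^2=z^\top Vz$.

**Clustering Structure.** There are $m$ unknown centers $\Theta=(\theta^1,\dots,\theta^m)$ in the unit ball of $\mathbb R^d$. User $i\in[u]$ has preference vector $\theta_i=\theta^{j(i)}$ for an unknown assignment $j(\cdot)$. Clusters may be empty. We take $m\le u\le T$ and $T\ge2$.

**Modeling Preference Feedback.** In round $t$, user $i_t$ arrives with a tuple $X_t=(x_1,\dots,x_K)$ of feature vectors in the unit ball. The learner picks $a_t,b_t\in[K]$ and observes $Y_t\in\{\pm1\}$. The first arm wins ($Y_t=1$) with probability $\mu(\theta_{i_t}^\top(x_{a_t}-x_{b_t}))$, where $\mu(s)=1/(1+e^{-s})$. Suppressing $X$, define
$$g_\theta(a)=\max_b\theta^\top(x_b-x_a),\qquad c_\theta(a,b)=g_\theta(a)+g_\theta(b).$$
The regret is $R_T=\mathbb E\sum_{t\le T}c_{\theta_{i_t}}(a_t,b_t)$.

**Assumption 2.1 (Stochastic Arrivals).** Each $i_t$ is uniform on $[u]$, each $X_t$ has an unknown law $\mathcal D$, and all these draws are independent.

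**The Oracle Benchmark.** An *instance* is a pair $(\Theta,\mathcal D)$. Define
$$\Phi(N)=\inf_A\max_{j\in[m]}\ \mathbb E_{\theta^j}\sum_{t\le N}c_{\theta^j}(a_t,b_t),\qquad \Phi=\Phi(\lfloor T/u\rfloor),$$
where $A$ ranges over randomized single-user algorithms that know $(\Theta,\mathcal D)$. The function $\Phi(N)$ is nondecreasing.

**Remark 1.** This is the linear model of Wang et al. (2025) with cluster separation and item regularity removed. Their proof also uses $\|\theta_i\|\le1$, which makes the slope of the link a constant on the true reward differences. They assume a bound on $K$, and we treat $K$ as a constant. Our $\tilde O$ hides polynomial factors in $K$ and $\log T$, whereas the last term of (1) does not depend on $K$.

## 3 Algorithms

### 3.1 Clustering Of Dueling Bandits via Anchors (CODA)

CODA takes the horizon $T$ and two parameters, $\chi\in[1,d]$ and $\nu\ge\sqrt d$. Let $\iota$ be a power of two in $[C_0\log T,2C_0\log T]$, for a large constant $C_0$. Let $\mathcal N\ni0$ be a $T^{-3}$-net of the unit ball with $\log|\mathcal N|\le d\iota/8$. A *policy* maps $X$ to a distribution on $[K]$. The greedy policy of a vector $w$ is denoted $\pi^w$.

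**Epochs and Phases (Lines 1–3).** CODA keeps a *baseline* policy $\pi_i$ for each user. An epoch with parameter $n$ consists of *phases*, each lasting until every user has made $n$ visits. A subroutine acts only on the first $n$ visits of its users in a phase. Whenever no action is specified, both arms are drawn from the baseline.

**Choosing the Budget (Lines 4–7).** The subroutine Improve$(U,B)$ spends about $B$ extra regret per user in $U$ and returns new policies. Larger budgets are tried on smaller samples, so every trial has about the same cost. A budget is accepted only if the new policies win enough duels to show that the baseline is already losing more than that budget.

> **Algorithm 1: CODA**
>
> 1. Start with an arbitrary baseline $\pi$.
> 2. For $n=\iota^6,2\iota^6,4\iota^6,\dots$, run Lines 3–7.
> 3. Let $B_0$ be the smallest $\chi2^k$, $k\in\mathbb Z$, that is at least $\max\{1,\nu\sqrt{n/u}\}$. Set $L=uB_0$.
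> 4. For each $B\in\{B_0,2B_0,4B_0,\dots\}$ with $B\le L$, run Lines 5–6.
> 5. Put each user in $U$ independently with probability $B_0/B$. Let $\pi'=$ Improve$(U,B)$.
> 6. For one phase, duel $\pi'_i$ against $\pi_i$ for all $i\in U$. *Accept* $B$ if the outcomes sum to at least $\iota^8L$.
> 7. Let $\hat B$ be the largest accepted budget, or $B_0$ if there is none. Set $\pi\leftarrow$ Improve$([u],\hat B)$.

### 3.2 The Improvement Subroutine

> **Algorithm 2: Improve$(U,B)$**
>
> 1. Set $\varepsilon=\chi/B$. Give each $i\in U$ the label $v_i=0$, and make it an *anchor* independently with probability $\chi/d$.
> 2. For levels $\sigma=1,\frac12,\dots,\varepsilon/\iota^2$, probe the anchors for one phase and relabel them. Let $\mathcal W$ be the set of their final labels, or $\{0\}$ if there are no anchors.
> 3. For levels $\sigma=1,\frac12,\dots,\varepsilon$, probe the other users for one phase and relabel them.
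> 4. Learn policies for one phase and return them.

A loop is empty if its last level exceeds $1$.

**Probing (Lines 2–3).** Consider a user with label $v$ at level $\sigma$. At each visit, draw $(a,b)$ uniformly from $[K]^2$ and put
$$z=x_a-x_b,\qquad \tau=\sigma\big(c_v(a,b)+\sigma\big)/27.$$
If the trigger defined below fires, toss a fair coin.

- On heads, play $(a,b)$ and *record* the round. Its loss is $\ell(w)=(Y-\psi(w^\top z))^2$, where $\psi=2\mu-1$.
- On tails, play $a$ against a baseline arm and add $-Y$ to the user's *debt*.

Once the debt exceeds $\iota^6k/\sigma$, the user is *frozen* and is not probed again in this phase. Here $k=d$ for anchors and $k=\chi$ otherwise. Debts and records are reset in every phase.

**Labeling the Anchors (Line 2).** Let $V=4I+\sum zz^\top$, summed over the user's recorded rounds so far. The trigger fires if $\iota^2\|z\|^2_{V^{-1}}>\tau$. At the end of the phase, let $Q_i(w)$ be the total recorded loss of anchor $i$. Choose new labels $v_i'\in\mathcal N$ with as few distinct values as possible, subject to
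$$\sum_{i\in G}\big(Q_i(v'_i)-Q_i(w)\big)\le\iota^{3/2}(d+|G|)\quad\text{for all sets $G$ of anchors and all }w\in\mathcal N.\tag2$$
The individual loss minimizers show that (2) is feasible.

**Labeling the Other Users (Line 3).** Each user starts the phase with all of $\mathcal W$ as *survivors*. The trigger fires if $((w-w')^\top z)^2>\tau$ for two survivors $w,w'$. Over the user's recorded rounds, maintain
$$\Delta(w,w')=\sum\mathbf 1\{((w-w')^\top z)^2>\tau/4\}\,\big(\ell(w)-\ell(w')\big).$$
Remove $w$ as soon as $\Delta(w,w')>\iota^4$ for some $w'\in\mathcal W$. The new label is any final survivor, or any element of $\mathcal W$ if none remains.

**Learning Policies (Line 4).** A *cell* is the set of users in $U$ with a given label. For $G\subseteq U$, let $\|G\|$ be the least size of $G\triangle G_0$, where $G_0$ is a cell, $\emptyset$ or $U$. An *expert* is a pair $(G,\rho)$, where $\rho$ is the baseline or some $\pi^w$ with $w\in\mathcal N$. It has initial weight $e^{-\iota(d+\|G\|)}$ and is *awake* when the current user is in $G$.

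Put $\eta=B/n$. Let $p_t$ be the weighted average of the awake experts' policies. Play $a_t\sim p_t$ against a baseline arm, and set
$$y_t=\frac{1-Y_t}{2},\qquad \hat y_t(a)=\frac{y_t\mathbf 1\{a=a_t\}}{p_t(a)+\eta}.$$
Multiply each awake weight by $e^{-\eta\langle\rho,\hat y_t\rangle}$, then rescale the awake weights to restore their total. The returned policy $\pi_i'$ is the average of the policies $p_t$ over the $n$ visits of user $i$.

## 4 Theoretical Analysis

### 4.1 Regret of CODA

**Theorem 4.1.** *Suppose Assumption 2.1 holds, $\min\{m,d\}\le\chi\le d$ and $\nu\ge\sqrt d$. For every instance and every assignment, CODA satisfies*
$$R_T=\tilde O\Big(\Big(\nu+\frac{md^2}{\chi\nu}\Big)\sqrt T+\min\big\{\chi u(1+\Phi),\ \sqrt{uT}\big\}\Big).$$

Appendix A contains the proof. The first term pays for learning the centers, and the second for not knowing the assignment. Three tunings are of interest.

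| Tuning | Leading term | Clustering cost at most |
|---|---|---|
| $\chi=\min\{m,d\}$, $\nu=d\sqrt{m/\chi}$ | $\sqrt{d(d+m)T}$ | $\min\{m,d\}\,u(1+\Phi)$ |
| $\chi=d$, $\nu=\sqrt{md}$ | $\sqrt{mdT}$ | $du(1+\Phi)$ |
| $\chi=\nu=d$ ($m$ unknown) | $(d+m)\sqrt T$ | $du(1+\Phi)$ |

The first two reduce the leading term of (1) by factors $\sqrt{\min\{m,d\}}$ and $\sqrt d$. Unlike COLDB, they use $m$, or an upper bound in its place. The third has a leading term no worse than that of (1) when $m\le d^2$.

### 4.2 Lower Bounds

**Theorem 4.2.**

*(a) For every instance and every algorithm, even one that knows the instance, some assignment gives $R_T\ge u\Phi/2$.*

*(b) Let $K=2$, $m\mid u$ and $T\ge md^2$. For every algorithm, even one that knows the assignment, some instance with i.i.d. items and equal clusters gives $R_T\ge\sqrt{mdT}/8$.*

Appendix B contains the proof. By (a), the term $u\Phi$ is necessary on each individual instance. By (b), the leading term of the second tuning is optimal.

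### 4.3 Explicit Consequences

Any algorithm for one user with known centers bounds $\Phi$, and therefore bounds the regret of CODA. Here are two examples, proved in Appendix C.

**Proposition 4.3.**

*(a) If the items are i.i.d. with covariance at least $\lambda I$ and the centers are $\gamma$-separated, then $\Phi=\tilde O(1/(\lambda\gamma^2))$.*

*(b) Let $P(s)=\max_j\Pr(\exists a:0<g_{\theta^j}(a)\le s)$. For every $s\in(0,1]$, $\Phi=\tilde O\big(m/s+(T/u)\,sP(s)\big)$.*

Take the first tuning. Under (a), the clustering cost is $\tilde O(\min\{m,d\}u/(\lambda\gamma^2))$. For centered items we may take $\lambda\ge\tilde\lambda_x$, so neither of our terms exceeds its counterpart in (1), and both are smaller when $1\ll m\ll d$.

Part (b) needs no separation. For fixed $m$, it gives regret

- $\tilde O(d\sqrt T+u/\Delta)$ if all nonzero reward gaps are at least $\Delta$;
- $\tilde O(d\sqrt T+u^{2/3}T^{1/3})$ if the items are i.i.d. and their rewards have bounded densities, since then $P(s)=O(s)$.

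The gain can be polynomial even under separation. With items uniform on $\{\pm1\}$ and centers $\pm\gamma/2$, CODA pays $\tilde O(u/\gamma)$ for clustering, while (1) charges $u/\gamma^2$.

**Remark 2.** Wang et al. (2025) assume an eigenvalue bound on $\mathbb E[xx^\top]$, and their Lemma B.2 applies it to differences of features. That assumption is insufficient. Appendix B gives instances satisfying their assumptions, with $d,m,\gamma,\tilde\lambda_x$ constant, on which every algorithm has regret $\Omega(\sqrt{uT})$. Hence (1) cannot hold uniformly as stated, and we use the covariance in (a).

## 5 Related Work

### 5.1 Clustering of Bandits

Gentile et al. (2014) introduced graph-based clustering of linear bandits. Its dueling version by Wang et al. (2025) is the closest work to ours. For numerical rewards, Li et al. (2025) obtain leading term $d\sqrt{mT}$ and clustering cost $\tilde O(ud/(\lambda_x\gamma^2))$ when $\gamma$ is known, or $\tilde O(ud/(\lambda_x^2\gamma^5))$ otherwise, where $\lambda_x$ is the least eigenvalue of $\mathbb E[xx^\top]$. The collaborative personalization guarantees of Ma et al. (2026) also use separation conditions.

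The two idealized problems, with known assignment or known centers, were studied by Maillard and Mannor (2014). Pal et al. (2023) match the sum of their *worst-case* regrets, for non-contextual bandits with constantly many clusters under incoherence assumptions. Learning the types from a subset of users appears in Bui et al. (2012). We know of no earlier bound that competes with the optimal known-centers regret on every instance.

### 5.2 Dueling Bandits and Techniques

For one user and finitely many arms, regret $\tilde O(\sqrt{dT})$ is known (Saha, 2021; Bengs et al., 2022). Proposition 4.3(b) adapts the version-space argument of Sekhari et al. (2023). Dueling against the previous epoch's policy follows Ailon et al. (2014).

Our policy learner combines EXP4 (Auer et al., 2002), sleeping experts (Freund et al., 1997) and implicit exploration (Neu, 2015). The anchor trigger is a cost-sensitive form of selective sampling (Dekel et al., 2012), and the list comparisons resemble Scheffé tests (Devroye and Lugosi, 2001). Running an algorithm against a reference model, as in Lemma A.1, is borrowed from lower-bound arguments such as those of Foster et al. (2021).

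## 6 Conclusion

We showed that the price of an unknown clustering in linear dueling bandits is governed by the single-user problem with known centers, without separation or eigenvalue conditions. We leave open whether the factor $\min\{m,d\}$ can be removed while keeping the leading term $\sqrt{mdT}$, which would match both lower bounds at once. Efficient implementations and neural reward models also remain open.

## A Proof of Theorem 4.1

### A.1 Auxiliary Definitions and Facts

The letter $C$ denotes constants that are polynomial in $K$ and independent of $C_0$. We take $C_0$ so large that $\sqrt\iota$ exceeds each of the finitely many constants needed below.

**Reductions.** Since $R_T\le4T$, we may assume $\nu\le\sqrt T$ and $T\ge u\iota^6$. Every epoch that starts by time $T$ then has $un\le T$, because the preceding epoch, if any, had at least two phases of length at least $un/2$. Thus
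$$\max\{u,\nu\sqrt{un}\}\le L\le2u+2\nu\sqrt{un}\le4T,$$
and each loop in either algorithm has at most $\iota$ iterations. We let the last epoch run to completion, which only adds regret.

We may also assume that the centers lie in $\mathcal N$. Rounding them changes the law of $T$ rounds by $O(T^{-2})$ in total variation and each gap by $O(T^{-3})$. It therefore changes $R_T$ and $\Phi$ by $O(1)$.

**Notation.** Let $r_\theta(\rho)=\mathbb E_{X,\,a\sim\rho(X)}\,g_\theta(a)$. Within an epoch, put
$$S_G(\pi)=n\sum_{i\in G}r_{\theta_i}(\pi_i),\qquad S=S_{[u]}(\text{baseline}),\qquad M=md^2/\chi\ge md.$$
We measure the quality of a label by
$$\omega_\sigma(\theta,v;X)=\max_{a,b}\Big(\big((\theta-v)^\top(x_a-x_b)\big)^2-\sigma\big(c_\theta(a,b)+\sigma\big)\Big)_+,\qquad D_\sigma(\theta,v)=\mathbb E\,\omega_\sigma(\theta,v;X).$$
This tolerates larger errors on more expensive duels. Note that $D_\sigma$ is nonincreasing in $\sigma$ and $D_2(\theta,0)=0$.

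On $[-2,2]$ we have $1/5\le\psi'\le1/2$. A duel $(a,b)$ has mean outcome $\psi(g_\theta(b)-g_\theta(a))$, so
$$g_\theta(b)/5-g_\theta(a)/2\ \le\ \mathbb EY\ \le\ g_\theta(b)/2-g_\theta(a)/5.\tag3$$

**Concentration.** Each of the following holds simultaneously for all partial sums, with probability at least $1-2e^{-s}$.

- **(F1)** For adapted $Z_t\in[0,C]$ with conditional means $\bar Z_t$, we have $\sum Z_t\le2\sum\bar Z_t+Cs$ and $\sum\bar Z_t\le2\sum Z_t+Cs$.
- **(F2)** For martingale differences $|\zeta_t|\le C$, predictable $A_t$ and fixed $\alpha>0$, we have $\sum A_t\zeta_t\le\alpha\sum A_t^2+Cs/\alpha$.
- **(F3)** Fix vectors $w,w^*$ in the unit ball for each user. Put $h=(w-w^*)^\top z$ and $e=(w^*-\theta)^\top z$, where $\theta$ is the user's true vector. Over rounds selected before their outcomes are seen,
$$\sum\big(\ell(w)-\ell(w^*)\big)\ge\sum\big(h^2/100-e^2/2\big)-Cs.$$

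The first two are the standard Chernoff and Hoeffding supermartingale bounds. For (F3), put $A=\psi(w^\top z)-\psi(w^{*\top}z)$, $E=\psi(w^{*\top}z)-\psi(\theta^\top z)$ and $\zeta=Y-\psi(\theta^\top z)$. The loss difference is
$$A^2+2AE-2A\zeta\ge A^2/2-2E^2-2A\zeta.$$
Apply (F2) with $\alpha=1/8$, and use $|A|\ge|h|/5$ and $|E|\le|e|/2$.

We apply these facts conditionally on the user arrivals and on earlier phases, with $s=\iota$ unless stated otherwise. The two large union bounds are checked in Lemmas A.3 and A.5. All others involve polynomially many events in $T$ and $\iota$, so the total failure probability is at most $T^{-2}$. Pathwise statements below are made on the event that no failure occurs.

### A.2 Proof

We first show that users with a common accurate label share a good policy.

**Lemma A.1.** *Let $1\le N\le T/u$ be an integer and let $\varepsilon(1+\Phi)\le1/\iota$. Suppose a vector $v$ satisfies $D_\varepsilon(\theta_i,v)\le1/(\iota N)$ for all $i\in G$. Then some $w\in\mathcal N$ has $\sum_{i\in G}r_{\theta_i}(\pi^w)\le C|G|(1+\Phi)/N$.*

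*Proof.* Define the reference logit $f_0(z)=v^\top z\cdot\mathbf 1\{|v^\top z|>4\varepsilon\}$. Fix $\theta=\theta_i$ with $i\in G$, and a duel with $z=x_a-x_b$. Write $f=\theta^\top z$, $h=f-v^\top z$, $c=c_\theta(a,b)\ge|f|$ and $\omega=\omega_\varepsilon(\theta,v;X)$. We claim that
$$(f-f_0)^2\le8(\varepsilon c+\omega).\tag4$$
By definition, $h^2\le\varepsilon c+\varepsilon^2+\omega$. If $\max\{|f|,|h|\}>2\varepsilon$, then $\varepsilon^2\le\max\{\varepsilon c/2,h^2/4\}$, and so $h^2\le2(\varepsilon c+\omega)$. This proves (4) when $|v^\top z|>4\varepsilon$. Otherwise $f_0=0$. If $|f|\le8\varepsilon$, then $f^2\le8\varepsilon c$. If $|f|>8\varepsilon$, then $f^2\le4h^2\le8(\varepsilon c+\omega)$. This proves the claim.

Take an oracle algorithm whose $N$-round regret is at most $R=1+\Phi$ for every center. Let $P_\theta$ be the law of its interaction with $\theta$, and let $P_0$ be the law when outcomes have logit $f_0$. Since $\mathrm{kl}(\mu(f),\mu(f_0))\le(f-f_0)^2/8$, the chain rule and (4) give
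$$\mathrm{KL}(P_\theta\|P_0)\le\varepsilon R+ND_\varepsilon(\theta,v)\le2/\iota.$$

Let $\bar\rho$ be the average, over the $N$ rounds, of the policy that the algorithm uses for its first arm given the history. Then $\mathbb E_\theta\, r_\theta(\bar\rho)\le R/N$. By the Markov and Pinsker inequalities, the event $\mathcal E_\theta=\{r_\theta(\bar\rho)\le4KR/N\}$ satisfies
$$P_0(\mathcal E_\theta^c)\le1/(4K)+\iota^{-1/2}\le1/(2K).$$

Define $\rho^\circ(X)=\arg\max_a\mathbb E_0\bar\rho(a|X)$, which does not depend on $\theta$. This arm has mean probability at least $1/K$, of which at least $1/(2K)$ comes from $\mathcal E_\theta$. Hence
$$r_\theta(\rho^\circ)\le2K\,\mathbb E_0\big[\mathbf 1_{\mathcal E_\theta}r_\theta(\bar\rho)\big]\le8K^2R/N.$$
Finally, the average reward over $G$ is linear in the mean $\bar\theta$ of its users' vectors. If $w\in\mathcal N$ is nearest to $\bar\theta$, the average regret of $\pi^w$ exceeds that of any policy, including $\rho^\circ$, by at most $2T^{-3}$. ∎

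Next, we collect the properties of one probing level.

**Lemma A.2.** *Suppose a user with vector $\theta$ enters level $\sigma$ with label $v$. Put $\omega=\omega_{2\sigma}(\theta,v;X)$.*

1. *For every pair, $c_\theta(a,b)+\sigma\le C(\tau+\omega)/\sigma$.*
2. *For every $w$, with the expectation over $X$ and a uniform pair,*
$$D_\sigma(\theta,w)\le K^2\,\mathbb E\big(((w-\theta)^\top z)^2-3\tau\big)_++D_{2\sigma}(\theta,v)/2.$$
3. *If $nD_{2\sigma}(\theta,v)\le\iota^5$ and the recorded rounds have $\sum\tau\le\iota^5k$, the user is never frozen at this level.*

*Proof.* Let $h(a,b)=(\theta-v)^\top(x_a-x_b)$ and $\beta=5\sigma/2+\omega/(8\sigma)$. For every pair,
$$|h|\le h^2/(8\sigma)+2\sigma\le c_\theta/4+\beta.$$
Let $a_\theta$ and $a_v$ be the greedy arms of $\theta$ and $v$. Then $g_\theta(a_v)\le|h(a_\theta,a_v)|\le g_\theta(a_v)/4+\beta$, so $g_\theta(a_v)\le4\beta/3$. Consequently,
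$$|g_v(a)-g_\theta(a)|\le\max\{|h(a_\theta,a)|,|h(a_v,a)|\}\le g_\theta(a)/4+4\beta/3.$$
Adding over two arms gives $|c_v-c_\theta|\le c_\theta/4+8\sigma+\omega/(2\sigma)$. This proves part 1. It also gives $3\tau\le\sigma(c_\theta+\sigma)+\omega/2$, from which part 2 follows by bounding the maximum over pairs by their sum.

For part 3, heads and tails are equally likely. Two applications of (F1) therefore give $\sum_{\rm tails}\tau\le C\iota^5k$. By (F1) again, $\sum\omega\le C\iota^5$ over the user's visits. By (3) and (F2) with $\alpha=\sigma$, the debt is always at most
$$\sum_{\rm tails}(c_\theta/2+\sigma)+C\iota/\sigma.$$
By part 1, this is at most $C\iota^5k/\sigma<\iota^6k/\sigma$. ∎

The next two lemmas show that most labels are accurate.

**Lemma A.3.** *Let $\varepsilon\le1$. Then $|\mathcal W|\le m$, and all but $md\iota$ anchors end with $nD_{\varepsilon/\iota^2}(\theta_i,v_i)\le\iota^3$.*

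*Proof.* Fix a level. For anchor $i$ and $w\in\mathcal N$, put $Z_t=\mathbf 1\{\text{recorded}\}((w-\theta_i)^\top z)^2$. Let $\bar Z_t$ be its conditional mean before $X_t$ is drawn, and let $\xi_i(w)=\sum(Z_t+\bar Z_t)$ over the user's $n$ visits.

By (F3) with $w^*=\theta_i$ and (F1), every nonempty set $G$ of anchors and every $(w_i)\in\mathcal N^G$ with $q$ distinct values satisfy
$$\sum_{i\in G}\big(Q_i(w_i)-Q_i(\theta_i)\big)\ge\frac1{300}\sum_{i\in G}\xi_i(w_i)-C\iota(qd+|G|).\tag5$$
Here we use $s=\iota(qd+|G|)$. For given $q$ and $|G|$ there are at most $(uq)^{|G|}|\mathcal N|^q\le e^{s/4}$ choices, so the failure probabilities sum to at most $Ce^{-\iota/2}$.

The case $q=1$ shows that the true vectors satisfy (2). The new labels therefore take at most $m$ values.

Call $i$ *exceptional* if $\xi_i(v_i')>\iota^2/2$, and let $G$ be the set of exceptional anchors. Apply (2) to the part of $G$ in each true cluster, with $w$ its center, and compare the sum with (5). This gives
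$$|G|\iota^2/600\le2\iota^{3/2}(md+|G|),$$
so $|G|\le md$. At most $md\iota$ anchors are exceptional at some level.

For any other anchor, we prove $nD_\sigma\le\iota^3$ by induction over the levels, starting from $D_2(\theta_i,0)=0$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_{\rm recorded}\|z\|_{V^{-1}}^2\le2d\log(1+n/d)\le d\iota.$$
Thus $\sum_{\rm recorded}\tau\le\iota^3d$, and the user is not frozen by Lemma A.2.

Throughout the phase, $\|v_i'-\theta_i\|_V^2\le16+\xi_i(v_i')\le\iota^2$. Put $h=(v_i'-\theta_i)^\top z$. By Cauchy–Schwarz, every possible duel with $h^2>\tau$ would fire the trigger at every visit. Hence
$$n\,\mathbb E[h^2\mathbf 1\{h^2>\tau\}]\le2\xi_i(v_i')\le\iota^2.$$
Lemma A.2 now gives $nD_\sigma(\theta_i,v_i')\le K^2\iota^2+\iota^3/2\le\iota^3$. ∎

**Lemma A.4.** *Let $\varepsilon\le1$. Then there are at most $m$ cells, and all but $C\iota M$ users of $U$ end with $nD_\varepsilon(\theta_i,v_i)\le\iota^5$.*

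*Proof.* All final labels lie in $\mathcal W$, which bounds the number of cells. If $\chi=d$, everyone is an anchor and Lemma A.3 suffices. Otherwise $m\le\chi$.

Call an anchor *good* if it meets the bound of Lemma A.3. By (F1), a cluster with $q$ users in $U$ has at least $q\chi/(2d)-C\iota$ anchors. So the clusters without a good anchor contain at most $(2d/\chi)(md\iota+Cm\iota)\le C\iota M$ users of $U$.

It remains to treat a non-anchor with vector $\theta$ whose cluster has a good anchor. Let $w^*\in\mathcal W$ be that anchor's label. We again use induction over the levels. Suppose the user enters level $\sigma\ge\varepsilon$ with $nD_{2\sigma}(\theta,v)\le\iota^5$. By Lemma A.2, the error $e=(w^*-\theta)^\top z$ satisfies
$$e^2\le C\tau/\iota^2+\Omega(X),\qquad \Omega(X)=C\omega_{2\sigma}(\theta,v;X)/\iota^2+\omega_{\varepsilon/\iota^2}(\theta,w^*;X).\tag6$$
Here $n\mathbb E\Omega\le C\iota^3$, so $\sum\Omega\le C\iota^3$ by (F1).

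For $w\in\mathcal W$, put $h_w=(w-w^*)^\top z$ and $H_w=\sum_{\rm recorded}h_w^2\mathbf 1\{h_w^2>\tau/4\}$. On the rounds counted in $H_w$, (6) gives $e^2\le h_w^2/100+\Omega$. By (F3), at all times,
$$\Delta(w,w^*)\ge H_w/200-C\iota^3.$$
Since $\Delta$ is antisymmetric, $w^*$ is never removed. Also, $H_w\le C\iota^4$ for as long as $w$ survives, including the round of its removal.

In each recorded round, some survivor has $h_w^2>\tau/4$ by the triangle inequality. Therefore $\sum_{\rm recorded}\tau\le Cm\iota^4\le\iota^5\chi$, and the user is not frozen.

Let $w$ be the new label. Both $w$ and $w^*$ survived throughout, so every duel with $h_w^2>\tau$ would have fired the trigger at every visit. Applying (F1) to $H_w$ gives $n\mathbb E[h_w^2\mathbf 1\{h_w^2>\tau\}]\le C\iota^4$. By (6),
$$((w-\theta)^\top z)^2\le2h_w^2+2e^2\le3\tau+2h_w^2\mathbf 1\{h_w^2>\tau\}+2\Omega.$$
Lemma A.2 yields $nD_\sigma(\theta,w)\le C\iota^4+\iota^5/2\le\iota^5$. ∎

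We turn to policy learning.

**Lemma A.5.** *For every expert $(G,\rho)$, the output of Improve satisfies*
$$S_G(\pi')\le3S_G(\rho)+C\big(|G|B+\iota(d+\|G\|)\,n/B\big).$$

*Proof.* The claim is trivial if $\eta>1$, so let $\eta\le1$. There are at most $(|\mathcal N|+1)(u+2)u^q$ experts with $\|G\|=q$. The initial weights thus sum to at most $e^{-\iota/2}$. This permits a union bound with $s=\iota(d+\|G\|)$ for expert $(G,\rho)$. All sums below run over the $n|G|$ rounds in which this expert is awake.

We have $\langle p_t,\hat y_t\rangle=y_t-\eta\hat y_t(a_t)$ and $\langle p_t,\hat y_t^2\rangle\le\hat y_t(a_t)$. By $e^{-x}\le1-x+x^2/2$ and Jensen's inequality, the logarithm of the rescaling factor is at least $\eta y_t-\frac32\eta^2\hat y_t(a_t)$. No weight ever exceeds $1$, so
$$\sum\big(y_t-\langle\rho,\hat y_t\rangle\big)\le s/\eta+\tfrac32\eta\sum\hat y_t(a_t).$$

Let $\bar y_t(a)$ be the mean loss of arm $a$ against the baseline, given $X_t$. For $0\le\alpha(a)\le\eta$, the inequality $x/(1+x)\le\log(1+x)$ gives
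$$\langle\alpha,\hat y_t\rangle\le\log\big(1+\alpha(a_t)y_t/p_t(a_t)\big).$$
Thus $\exp\sum\langle\alpha_t,\hat y_t-\bar y_t\rangle$ is a supermartingale for any such predictable $\alpha_t$. Markov's inequality, with $\alpha_t=\eta\rho$ and with $\alpha_t\equiv\eta$, now gives
$$\sum\big(y_t-\langle\rho,\bar y_t\rangle\big)\le C(\eta n|G|+s/\eta).$$

By (F2), the same bound holds for the sum of the conditional means taken before $X_t$ is drawn. If $a^*$ is optimal, then $\bar y_t(a)-\bar y_t(a^*)\in[g_\theta(a)/10,g_\theta(a)/4]$. That sum is therefore at least $S_G(\pi')/10-S_G(\rho)/4$. ∎

Put $B_*=\min\{\iota\chi(1+\Phi),\sqrt n\}$, and call a budget $B$ *adequate* if $B\ge B_*$.

**Lemma A.6.** *A call Improve$(U,B)$ with $B_0\le B\le L$ has the following properties.*

1. *$S_U(\pi')\le3S_U(\pi)+C(|U|B+\iota L)$.*
2. *$S_{\{i\}}(\pi')\le C\iota L$ for every $i\in U$.*
3. *If $B$ is adequate, then $S_U(\pi')\le\iota^6(|U|B+Mn/B)$.*
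4. *Given the past and $U$, the expected regret of all users during the call and any subsequent trial duel is $\tilde O(S+|U|B+L)$.*

*Proof.* Since $L^2\ge\nu^2un\ge dun$, we have $dn/B\le L$. Parts 1 and 2 follow from Lemma A.5 with the experts $(U,\pi)$ and $(\{i\},\pi^{\theta_i})$.

For part 3, first let $B\ge\sqrt n$. Apply Lemma A.5 to the users of each true cluster in $U$, with their optimal policy. The total is at most $C(|U|B+\iota(md+|U|)n/B)$, which suffices because $n/B\le B$.

Otherwise $\varepsilon(1+\Phi)\le1/\iota$. Call a user *regular* if it meets the bound of Lemma A.4. Lemma A.1, with $N=n/\iota^6$, applies to the regular part $G$ of each cell. It provides $w$ with
$$S_G(\pi^w)\le C\iota^6(1+\Phi)|G|\le C\iota^5B|G|.$$
Moreover, $\|G\|$ is at most the number of irregular users in that cell. Group the irregular users by true cluster, and give each group its optimal policy. We obtain at most $2m$ experts whose sets partition $U$, with $\sum\|G\|\le C\iota M$. Summing Lemma A.5 over them proves part 3.

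For part 4, a Chernoff bound shows that a phase has expected length at most $3un$. By Wald's identity, baseline arms contribute at most $6S$ per phase.

Now consider any probed user, whether or not its label is accurate. Its final debt is at most $\iota^6k/\sigma+1$. Taking expectations and using (3),
$$\mathbb E\sum_{\rm tails}g_{\theta_i}(a)\le5(\iota^6k/\sigma+1)+\tfrac52S_{\{i\}}(\pi).$$
The coin is fair and both triggers are symmetric in $a,b$. So the recorded duels cost twice the left side in expectation.

Summing $k/\sigma$ over the levels gives at most $2\iota^2d/\varepsilon$ for an anchor and $2\chi/\varepsilon$ for any other user. A user is an anchor with probability $\chi/d$, and $\chi/\varepsilon=B$. Probing therefore costs $\tilde O(S+|U|B)$. Finally, the first arms in policy learning and in the trial duel each cost $\mathbb ES_U(\pi')$. Part 1 bounds this, with the failure event contributing $O(1)$. ∎

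The last lemma shows that the trials select a suitable budget.

**Lemma A.7.** *Suppose the baseline has $S_{\{i\}}(\pi)\le2\iota^6L$ for all $i$. If $B$ is accepted, then $uB\le2S/\iota^8$. If an adequate $B$ is tried and rejected, then $S\le C\iota^8(uB+Mn/B_0)$.*

*Proof.* Put $p=B_0/B$, so that $L/p=uB$. By (F1), after rescaling,
$$pS/2-C\iota^7L\le S_U(\pi)\le2pS+C\iota^7L,\qquad |U|B\le(2pu+C\iota)B\le C\iota L.$$
Let $W$ be the sum of the outcomes in the trial duel. By (3), Hoeffding's inequality and $L\ge\sqrt{un}$,
$$S_U(\pi)/5-S_U(\pi')/2-\iota L\le W\le S_U(\pi)/2+\iota L.$$
Acceptance thus implies $pS\ge\iota^8L/2$. Rejection of an adequate budget implies $pS\le C\iota^8L+C\iota^6Mn/B$, by Lemma A.6. Divide both inequalities by $p$. ∎

We can now finish the proof of Theorem 4.1. The hypothesis of Lemma A.7 holds in the first epoch, since $n=\iota^6$ and $L\ge1$. It holds in later epochs by part 2 of Lemma A.6, since $L$ is nondecreasing. Hence
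$$u\hat B\le L+2S/\iota^8.\tag7$$

Let $F=L+uB_*+Mn/B_0$, and let $S'=S_{[u]}(\pi')$ for the output of Line 7. We claim that
$$S'\le S/4+C\iota^8F.\tag8$$
There are three cases.

- If $\hat B$ is adequate, (8) follows from part 3 of Lemma A.6 and (7).
- Suppose $\hat B$ is inadequate but some tried budget is adequate. The smallest such budget exceeds $\hat B$, so it was rejected, and it is at most $2B_*$. Lemma A.7 gives $S\le C\iota^8F$. Part 1 of Lemma A.6 and (7) then give (8).
- If no tried budget is adequate, then $L<2B_*$. Part 2 of Lemma A.6 gives $S'\le C\iota uL\le C\iota F$.

The next epoch doubles $n$, so its value of $S$ is $2S'\le S/2+C\iota^8F$. Initially $S\le2\iota^6u\le2\iota^6F$. By induction, every epoch has $S\le C\iota^8F_{\max}$, where $F_{\max}$ is the largest $F$ over the epochs. Since $un\le T$,
$$F_{\max}\le2u+(2\nu+M/\nu)\sqrt T+\min\{\iota\chi u(1+\Phi),\sqrt{uT}\}.$$

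Each trial has $\mathbb E|U|B=L$. By part 4 of Lemma A.6 and (7), every call made before a concentration failure has expected regret $\tilde O(F_{\max})$. There are $O(\iota^2)$ calls, and failures contribute $O(1)$ to $R_T$. The term $2u$ is absorbed by the minimum, which proves the theorem. ∎

## B Proof of Theorem 4.2 and Remark 2

**Part (a).** Let $N=\lfloor T/u\rfloor$. The regret vectors of randomized $N$-round algorithms form a bounded convex subset of $\mathbb R^m$. By the minimax theorem, there is a prior on $[m]$ under which every such algorithm has mean regret at least $\Phi$. Assign the users independently from this prior.

Fix an arrival sequence in which user $i$ appears at least $N$ times. All other users can be simulated from $(\Theta,\mathcal D)$ and the prior. The first $N$ visits of user $i$ therefore define a single-user algorithm, and they cost at least $\Phi$.

A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Summing over users gives mean regret at least $u\Phi/2$, so some assignment attains this.

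**Part (b).** Let an item be $0$ with probability $1/2$, and otherwise a uniformly chosen basis vector $e_k$. Use equal clusters, with independent centers uniform on $\{\pm\delta\}^d$, where $\delta=\sqrt{md/T}$. The centers have norm at most $1$.

Flipping coordinate $k$ of center $j$ affects only rounds in which cluster $j$ is offered $e_k$. Their expected number is at most $T/(md)$, and the logit changes by at most $2\delta$. The KL divergence and the total variation distance are thus both at most $1/2$.

In each round, the arm set has the form $\{0,e_k\}$ with probability $1/2$. By the two-point testing bound, the first arm is then wrong with average probability at least $1/4$, at cost $\delta$. The mean regret is at least $T\delta/8$. ∎

**The instance in Remark 2.** Let $K=2$ and $N=\lfloor T/u\rfloor$. Take items uniform on $(\pm\frac12,\frac12)$ and centers $\pm(\delta,\frac12)$, with $\delta=1/(2\sqrt N)$. The items are bounded, $\mathbb E[xx^\top]=I/4$, and the centers are at distance at least $1$.

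The second coordinate cancels in every duel. The two $N$-round laws therefore have KL divergence at most $N(2\delta)^2/8=1/8$, and total variation at most $1/4$. The two items differ with probability $1/2$, and the centers then prefer opposite items by a margin $\delta$. Hence $\Phi\ge N\cdot\frac12\cdot\frac38\delta$, and part (a) gives $R_T=\Omega(\sqrt{uT})$. At $T=u^2$ this is $\Omega(u^{3/2})$, whereas (1) is $\tilde O(u)$.

## C Proof of Proposition 4.3

Let $\theta$ be the true center. Concentration failures contribute $O(1)$ in both parts.

**Part (a).** Duel arms $1$ and $2$ for $\lceil\iota^2/(\lambda\gamma^2)\rceil$ rounds, or until the horizon ends. Every other center $w$ has $\mathbb E((w-\theta)^\top z)^2\ge2\lambda\gamma^2$. By (F1) and (F3), $\theta$ is the unique minimizer of the squared loss at the end of this exploration. Playing greedily for the minimizer incurs no further regret.

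**Part (b).** Remove a center once its cumulative squared loss exceeds that of another center by $\iota^2$. By (F3), $\theta$ is never removed, and each $w$ accumulates at most $C\iota^2$ of $((w-\theta)^\top z)^2$ while it survives.

Let $a_w$ be the greedy arm of $w$. In each round, play $(a_w,a_{w'})$ for the two survivors that maximize
$$W_t=(w-w')^\top(x_{a_w}-x_{a_{w'}}).$$
One of $w,w'$ has prediction error at least $W_t/2$ on this duel, so $\sum W_t^2\le Cm\iota^2$. Every survivor $w$ also satisfies
$$g_\theta(a_w)\le(\theta-w)^\top(x_{a_\theta}-x_{a_w})\le W_t.$$
Played arms with gap above $s$ therefore cost at most $2\sum W_t^2/s\le Cm\iota^2/s$ in total. The remaining arms cost at most $2sP(s)$ per round in expectation. ∎
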